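# Near-Linear or Hopcroft-Hard: Hitting Sets for Solid Semi-Algebraic Regions in the Plane under Polynomial Spread

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\mathcal F$ be a family of planar regions defined by one semi-algebraic formula with integer coefficients, each region being the closure of its interior. We study the hitting-set problem for $n$ regions of $\mathcal F$ and $m$ given points, in the real RAM, on inputs of polynomial spread (for example, rational inputs with $O(\log(m+n))$ bits). We show that every such family is of one of two types, and that its type can be decided from the formula. (i) A randomized algorithm computes a hitting set within a factor $O(\log\kappa)$ of the optimal size $\kappa$ in $O((m+n)\,\mathrm{polylog}(m+n))$ expected time. (ii) Hopcroft's point–line incidence problem, on rational inputs with logarithmically many bits, reduces in linear time to approximating the hitting set within any factor. The two types are also separated unconditionally. At polynomial spread, the largest number of edges in a $K_{2,2}$-free incidence graph of $n$ points and $n$ regions is $O(n\,\mathrm{polylog}\,n)$ in case (i) and $\Omega(n^{4/3})$ in case (ii).

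## 1 Introduction

Let $X$ be a set of $m$ points and $\mathcal R$ a set of $n$ regions in the plane. A *hitting set* of $(X,\mathcal R)$ is a subset of $X$ that meets every region of $\mathcal R$ containing a point of $X$. We write $\kappa$ for its smallest size. For regions of constant description complexity, a hitting set of size $O(\kappa\log(\kappa+1))$ can be found in polynomial time [9]. For some shapes, such as disks and axis-parallel rectangles, near-linear time suffices. This paper asks which shapes have that property.

One obstruction is evident. *Hopcroft's problem* asks whether any of $n$ given points lies on any of $n$ given lines. It can be solved in $O(n^{4/3})$ time [13], and this is optimal for a restricted class of algorithms [17]. If each line is replaced by a sufficiently thin triangle, then $\kappa>0$ exactly when there is an incidence. So a near-linear approximation algorithm for triangles would solve Hopcroft's problem in near-linear time. We prove that, in the setting described below, this is the *only* obstruction.

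**Previous results.** Agarwal, Ezra, and Sharir [2] gave near-linear algorithms for two classes of shapes. For planar regions with union complexity $r\varphi(r)$, where $\varphi$ grows slowly, they obtained the approximation factor $O(\varphi(\kappa)\log n)$. For axis-parallel boxes they obtained $O(\log n)$ by a different method. They left the case of triangles open. Agarwal and Pan [3] derived near-linear algorithms from suitable range-searching structures, with factors $O(1)$ for disks and $O(\log\log\kappa)$ for rectangles. Chan and He [12] improved the running time for disks. Bhore and Chan [8] treated boxes and fat objects when the points may be placed anywhere.

The underlying range-searching problems have also been studied one family at a time. Sharir and Shaul [22] obtained fast emptiness queries for fat triangles and large circular caps. Afshani and Cheng [1] proved lower bounds for annuli and polynomial slabs. On the combinatorial side, Chan and Har-Peled [11] proved near-linear bounds on $K_{s,s}$-free incidence graphs for boxes, pseudo-disks, and fat triangles.

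The work closest in spirit to ours is that of Basit, Chernikov, Starchenko, Tao, and Tran [5]. They prove an almost linear incidence bound for semilinear relations. They also show that a $K_{s,s}$-free semi-algebraic relation with superlinearly many incidences defines multiplication, together with addition and order. This does not separate the cases of interest here, since disks are nonlinear and yet easy. We know of no earlier classification covering all solid semi-algebraic families in the plane.

**Our results.** A *solid family* is a collection $\mathcal F=\{R_t\mid t\in\mathbb R^k\}$ of planar sets with two properties. The relation $(x,y)\in R_t$ is a Boolean combination of polynomial inequalities in $(t,x,y)$ with integer coefficients, and each $R_t$ is the closure of its interior. The regions may be unbounded or disconnected, and may have holes. A region is specified by its parameter $t$.

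Put $R(x)=\{y\mid (x,y)\in R\}$, and call the connected components of $R(x)$ the *chords* of $R$ at $x$. An instance $(X,\mathcal R)$ has *spread at most* $\Phi$ if

- $X\subseteq[-\Phi,\Phi]^2$,
- distinct abscissas of points of $X$ differ by at least $1/\Phi$, and
- every chord of a region of $\mathcal R$ at such an abscissa has length $0$ or at least $1/\Phi$.

If all coordinates and parameters are $B$-bit rationals, we can take $\log\Phi=O(B)$. We assume that $\Phi\ge2$ is a given power of two. The notation $O^*(\cdot)$ hides a factor polynomial in $\log((m+n)\Phi)$. All constants, including the degree of that polynomial, depend on $\mathcal F$. We use the real RAM, with unit-cost algebraic operations on polynomials of bounded degree.

In Section 2 we call a family *wild* if, in suitable local coordinates, its regions imitate all line segments to arbitrary accuracy. Otherwise we call it *tame*. The distinction is decidable. We prove the following for every solid family.

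(i) If $\mathcal F$ is tame, a hitting set of size $O(\kappa\log(\kappa+1))$ can be computed, with high probability, in $O^*(m+n)$ expected time (Theorem 5.2). For fixed $s$, every instance whose incidence graph is $K_{s,s}$-free has $O^*(m+n)$ incidences (Corollary 4.4).

(ii) If $\mathcal F$ is wild, Hopcroft's problem on $B$-bit rationals reduces in linear time to approximating a hitting set, within any factor, on instances of spread $2^{O(B)}$. There are $K_{2,2}$-free instances of size $n$ and polynomial spread with $\Omega(n^{4/3})$ incidences (Theorem 2.2).

Thus, at polynomial spread, and unless Hopcroft's problem on $O(\log n)$-bit inputs has a near-linear randomized algorithm, the solid families with near-linear approximation algorithms are exactly the tame ones. They include axis-parallel rectangles and all solid families with subquadratic union complexity. For the particular shapes treated in [2, 3, 12], the earlier algorithms have the advantage of not depending on the spread, and several have better approximation factors.

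The main step, in Section 3, shows that in a tame family the isolated parts of regions with a given extent and thickness lie close to a *one-parameter* family of curves, whatever the number $k$ of parameters. Section 4 turns this into a near-linear cover of all incidences, and also handles the parts that are not isolated. Section 5 derives the hitting-set algorithm.

## 2 Windows and Wild Families

**Semi-algebraic tools.** We say that a set or function has *bounded complexity* if it is semi-algebraic, with description complexity bounded in terms of $\mathcal F$. We use quantifier elimination, cylindrical decomposition, and semi-algebraic choice freely [6, 15]. They preserve bounded complexity and take $O(1)$ time.

The *height* of a rational number is the larger of the absolute values of its numerator and denominator. Let $G$ be a fixed semi-algebraic function defined over $\mathbb Q$, and let $z$ be a vector of rationals of height at most $U\ge2$. Then

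$$G(z)=0\quad\text{or}\quad U^{-O(1)}\le |G(z)|\le U^{O(1)}.\tag{1}$$

Indeed, after $z$ is substituted, one of the polynomials defining the graph of $G$ is nonzero and vanishes at $G(z)$. It has bounded degree and, after clearing denominators, integer coefficients of size $U^{O(1)}$. In particular, (1) gives the bound $\log\Phi=O(B)$ stated above.

Let $c$ bound the number of chords of a region at any abscissa. We number the chords from bottom to top.

**Lemma 2.1.** *There is a set $Z_t\subset\mathbb C$ of size $O(1)$, depending semi-algebraically on $t$, with the following property. Let $D$ be an open disk centered on the real axis and disjoint from $Z_t$. Over $D\cap\mathbb R$, the number of chords of $R_t$ is constant and every chord has positive length. Each endpoint of the $i$th chord is either infinite throughout, or extends to a holomorphic function on $D$ that is algebraic of bounded degree.*

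*Proof.* Substitute $t$ into the defining polynomials, and let $P(x,y)$ be the square-free part of the product of those that remain nonzero. Let $Z_t$ consist of the zeros of the leading coefficient of $P$ in $y$ and, if $P$ involves $y$, of its discriminant. Over $D$ the roots of $P$ are pairwise disjoint holomorphic branches. Along $D\cap\mathbb R$ the real branches stay real and keep their order. They cut the slab over $D\cap\mathbb R$ into arcs and open cells, and within the slab $R_t$ is a union of some of these. Since $R_t$ is the closure of its interior, each of its arcs borders one of its cells. □

**Windows.** Consider a map

$$\psi(\xi,\eta)=\bigl(x_0+\lambda\xi,\ f(x_0+\lambda\xi)+\mu\eta\bigr),\qquad(\xi,\eta)\in[0,1]\times[0,2],$$

where $\lambda,\mu>0$. Here $f(x)$ is the lower endpoint of the $i$th chord of a fixed region of $\mathcal F$, and is required to be finite and continuous on $[x_0,x_0+\lambda]$. For $K\ge1$, we call $\psi$ a *$K$-window* if for every $(a,b)\in[0,1]^2$ there is a region $R_{ab}\in\mathcal F$ such that, within the domain of $\psi$,

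$$\{\eta=a\xi+b\}\ \subseteq\ \psi^{-1}(R_{ab})\ \subseteq\ \{|\eta-a\xi-b|\le 1/K\}.\tag{2}$$

The family is *wild* if it has a $K$-window for every $K$, and *tame* otherwise. Wildness is a first-order sentence over the reals, so it is decidable [6]. Triangles and arbitrarily oriented rectangles are clearly wild.

**The reduction.** Suppose that $\mathcal F$ is wild. We are given points $(x,y)$ and lines $y=ax+b$, with rational data of height at most $U\ge2$. Apply the affine map

$$\xi=\frac{x+U}{2U},\qquad \eta=\frac{y+2U^2(\xi+1)}{4U^2}.$$

The points now lie in $[0,1]\times[0,2]$, and the lines have slopes and intercepts in $[0,1]$. The vertical distance of a non-incident pair was at least $U^{-4}$, and is now at least $1/(4U^6)$.

Take a $K$-window $\psi$ with $K=5U^6$. Map the points by $\psi$, and replace each line by its region $R_{ab}$. By (2), the incidence graph does not change.

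We choose $\psi$ as a semi-algebraic function of $K$, and the parameter of $R_{ab}$ as a semi-algebraic function of $(K,a,b)$, both defined over $\mathbb Q$. Each object is then produced in $O(1)$ time. The resulting numbers may be irrational, but (1) shows that the spread is $U^{O(1)}$.

There is an incidence if and only if $\kappa>0$, and any multiplicative approximation detects this. Finally, the points $\{1,\dots,r\}\times\{1,\dots,2r^2\}$ and the lines with integers $1\le a\le r$, $1\le b\le r^2$ have $r^4$ incidences [16]. This proves the following.

**Theorem 2.2.** *Let $\mathcal F$ be a wild solid family. Any set of points and non-vertical lines with rational data of height at most $U$ can be converted, in linear time, to an instance over $\mathcal F$ of spread $U^{O(1)}$ with the same incidence graph. Hence Hopcroft's problem on such data reduces to approximating a hitting set for $\mathcal F$ within any factor. Moreover, $\mathcal F$ has $K_{2,2}$-free instances with at most $n$ points and $n$ regions, spread $n^{O(1)}$, and $\Omega(n^{4/3})$ incidences.*

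**Remark.** A difficulty remains even if every region is promised to contain a point. Suppose we must decide whether *each* of $n$ distinct lines, with integer coefficients in $[0,U]$, contains one of $m=n^{3/4}$ given integer points, where all data are polynomially bounded. The standard bound for this problem is about $(mn)^{2/3}=n^{7/6}$. Give each line a private point at $x=U+1$, convert the instance, and run an $\alpha$-approximation algorithm. If it returns more than $\alpha m$ points, the answer is no. Otherwise only the at most $\alpha m$ lines whose private points were chosen need checking. For polylogarithmic $\alpha$ this takes $O^*(m^{4/3})=O^*(n)$ time.

Tameness is often easy to verify directly. Say that two regions *cross* in a slab if at one abscissa of the slab the first lies strictly below the second, and at another it lies strictly above, both being nonempty at these abscissas.

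**Lemma 2.3.** *A solid family is tame in each of the following cases.*

*(a) The union of any $r$ of its regions has complexity $o(r^2)$.*

*(b) All sets $R(x)$ are connected, and there are finitely many vertical lines such that no two regions cross in any of the open slabs they determine.*

*Proof.* (a) In a $K$-window with $K>2r$, take the regions $R_{ab}$ with $a\in\{0,1\}$ and $b\in\{0,1/r,\dots,1\}$. Their segments enclose $\Omega(r^2)$ parallelograms with uncovered centers. The union therefore has $\Omega(r^2)$ holes.

(b) In any window, some $\xi$-interval of length $\Omega(1)$ is mapped into a single slab. Let $\xi_0$ be its midpoint, and take the regions for $\eta=1/2$ and $\eta=1/2+(\xi-\xi_0)/4$. For large $K$, connectedness and (2) confine their entire chords to within $1/K$ of these lines. So the two regions cross. □

Case (b) covers axis-parallel rectangles and ellipses, triangles whose longest side is horizontal, and convex regions containing the origin.

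## 3 The Structure of Tame Families

From now on $\mathcal F$ is tame. Fix an integer $K\ge1$ for which it has no $K$-window. Put $\rho_j=4(8K)^j$ for $0\le j\le 2c$, and $\rho=\rho_{2c}$.

**Exposed chords and shields.** Let $C=[f,f+\ell]$ be a chord of $R(x)$, with $0<\ell<\infty$. Its *scale* is the power of two $w$ with $w\le\ell<2w$. For $0\le j<2c$, we say that $C$ is *$j$-exposed* if $R(x)$ misses the set

$$\{y\mid \rho_jw<|y-f|\le\rho_{j+1}w\}.\tag{3}$$

It is *exposed* if it is $j$-exposed for some $j$.

**Lemma 3.1.** *If $C$ is not exposed, then $R(x)$ has a chord of length at least $2\ell$ within distance $\rho w$ of $f$.*

*Proof.* Each of the $2c$ sets (3) meets a chord other than $C$. There are fewer than $c$ such chords, so one of them meets three of the sets. It lies on one side of $f$, so it contains the half of the middle set on that side. That half has length at least $4w>2\ell$. □

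We call such a chord a *shield* of $C$. A shield can prevent a window from forming, so tameness gives direct information only about exposed chords. We return to shields in Section 4.

**Tubes.** For a closed interval $J$ with midpoint $x_J$, let $D_J$ be the open disk in $\mathbb C$ with center $x_J$ and radius $2|J|$. A *$(J,w,j)$-tube* is a pair $\theta=(t,i)$ such that $D_J\cap Z_t=\emptyset$ and, for every $x\in J$, the $i$th chord of $R_t(x)$ has scale $w$ and is $j$-exposed. Let $f_\theta(x)$ be the lower endpoint of that chord.

Fix $J$, $w$, and $j$. By Lemma 2.1, the function

$$\phi_\theta(z)=f_\theta(x_J+2|J|z)/w$$

is holomorphic in the unit disk. The interval $J$ corresponds to $[-1/4,1/4]$.

A difference $u=\phi_\theta-\phi_{\theta'}$ satisfies an irreducible polynomial equation $Q(z,u(z))=0$ whose degree is at most a constant $d\ge1$. If $u$ is not constant, then $Q(\cdot,v)$ is a nonzero polynomial for every $v$. So $u$ is *$d$-valent*: it takes each value at most $d$ times.

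Let $V$ be the set of holomorphic functions in the unit disk that are real on $(-1,1)$ and are either constant or $d$-valent. It is closed under multiplication by reals and, by Hurwitz's theorem, under locally uniform limits. For $u=\sum a_iz^i$, put $\tau(u)=(a_0,\dots,a_d)$. A theorem of Cartwright [10] (see [19, Chapter 2]) states that every $d$-valent function in the unit disk satisfies

$$|u(z)|\le A_d\,|\tau(u)|\,(1-|z|)^{-2d},\tag{4}$$

where $A_d$ depends only on $d$. This way of controlling algebraic functions follows Roytwarf and Yomdin [20]. By (4) and Montel's theorem, $\{u\in V\mid|\tau(u)|\le1\}$ is compact.

**Lemma 3.2.** *There are points $z_1,\dots,z_q\in[-1/8,1/8]$ and a constant $C_0\ge1$, depending only on $d$, with the following properties. Put $\pi_i(u)=(u(z_i),u'(z_i))$ and $\pi=(\tau,\pi_1,\dots,\pi_q)$, a linear map into $\mathbb R^N$.*

*(a) For $u\in V$, both $|u|$ and $|u''|$ are at most $C_0|\pi(u)|$ on $[-1/4,1/4]$.*

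*(b) The set $\pi(V)$ is closed, and is invariant under multiplication by reals.*

*(c) If $T\subseteq\pi(V)$ is a linear subspace of dimension at least two, then for some $i$ the coordinate projection $\pi_i:T\to\mathbb R^2$ has a linear right inverse of norm less than $C_0$.*

*Proof.* Consider the compact set of pairs $(u,v)\in V^2$ for which $\tau(u),\tau(v)$ are orthonormal. The two functions in such a pair are analytic and linearly independent. So their Wronskian $uv'-u'v$ is nonzero somewhere in $[-1/8,1/8]$. By compactness there are finitely many points $z_i$ and a constant $\delta>0$ such that, for every such pair, the Wronskian has absolute value at least $\delta$ at some $z_i$.

Inequality (4) and Cauchy's estimates give (a), and also $|\pi(u)|=O(|\tau(u)|)$ for $u\in V$. Compactness gives (b).

For (c), the last estimate shows that the $\tau$-coordinates are injective on $T$. Choose $\pi(u),\pi(v)\in T$, with $u,v\in V$, whose $\tau$-coordinates are orthonormal. Both vectors have norm $O(1)$. For some $i$, their images under $\pi_i$ have determinant at least $\delta$ in absolute value. Inverting this $2\times2$ matrix gives a right inverse of bounded norm. □

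**Reducing the dimension.** A thin semi-algebraic set lies close to one of smaller dimension; see [23] for results of this kind. We need a version in which thickness is witnessed by one of the projections $\pi_i$.

**Lemma 3.3.** *Let $A\subseteq\mathbb R^N$ be a closed set of bounded complexity with $A-A\subseteq\pi(V)$. There is a set $\Gamma\subseteq A$ of bounded complexity and dimension at most one such that, for every $r>0$, one of the following holds.*

*(a) Every point of $A$ is within distance $NC_0r$ of $\Gamma$.*

*(b) There are $\alpha\in A$ and $i$ such that, for every $v\in\mathbb R^2$ with $|v|\le r$, some $\alpha'\in A$ satisfies $\pi_i(\alpha'-\alpha)=v$ and $|\alpha'-\alpha|\le C_0|v|$.*

*Proof.* Suppose that $A$ has dimension $e\ge2$. Let $M$ be the relatively open set of points near which $A$ is a $C^2$ manifold of dimension $e$. A tangent vector of $M$ is a limit of scaled differences of points of $A$, so it lies in $\pi(V)$ by Lemma 3.2(b).

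Let $M_i$ be the set of points of $M$ at which $\pi_i$, restricted to the tangent space, has a right inverse of norm less than $C_0$. These sets are relatively open, and they cover $M$ by Lemma 3.2(c). The set

$$A'=(A\setminus M)\cup\bigcup_i\bigl(\overline{M_i}\setminus M_i\bigr)$$

is a closed subset of $A$ of bounded complexity and dimension less than $e$.

Suppose that some $\alpha\in A$ is at distance more than $C_0r$ from $A'$. Then $\alpha\in M_i$ for some $i$, and $M_i$ meets the closed ball of radius $C_0r$ about $\alpha$ in a compact set. Given $v$ with $|v|\le r$, assign to each point of $M_i$ the shortest tangent vector that $\pi_i$ maps to $v$. This is a $C^1$ vector field of norm at most $C_0|v|$. Its integral curve from $\alpha$ cannot leave the compact set before time $1$, so it exists up to that time. Its endpoint $\alpha'$ is as required in (b).

Hence, if (b) fails, all of $A$ lies within $C_0r$ of $A'$. If (b) fails for $A$, it also fails for $A'$. We repeat the construction, at most $N$ times, until the dimension is at most one, and let $\Gamma$ be the last set. □

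**Finding a window.** Let $A$ be the closure of the set of points $\pi(\phi_\theta)$, over all $(J,w,j)$-tubes $\theta$ of $\mathcal F$. Derivatives are first-order definable, so $A$ has bounded complexity, independently of $J$ and $w$. By Lemma 3.2(b), $A-A\subseteq\pi(V)$. We apply Lemma 3.3 with

$$h=2K\rho_j,\qquad \sigma=\frac1{8C_0^2h},\qquad r=\frac{2h}{\sigma},$$

and claim that alternative (b) yields a $K$-window.

Choose a tube $\theta_0$ with $|\pi(\phi_{\theta_0})-\alpha|\le1/16$. Given $(a,b)\in[0,1]^2$, put $v=(hb-1/2,\ ha/\sigma)$. Then $|v|\le r$. Take the corresponding point $\alpha'$, and a tube $\theta$ with $|\pi(\phi_\theta)-\alpha'|\le1/16$. The function $u=\phi_\theta-\phi_{\theta_0}$ belongs to $V$ and satisfies

$$|\pi_i(u)-v|\le\frac18,\qquad |\pi(u)|\le C_0r+\frac18\le\frac{3C_0h}{\sigma}.$$

By Lemma 3.2(a) and Taylor's theorem, for $0\le\xi\le1$,

$$\Bigl|u(z_i+\sigma\xi)-h(a\xi+b)+\frac12\Bigr|\le\frac{1+\sigma}{8}+\frac32C_0^2h\sigma<\frac12.\tag{5}$$

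Put $x(\xi)=x_J+2|J|(z_i+\sigma\xi)$, which lies in $J$, and define

$$\psi(\xi,\eta)=\bigl(x(\xi),\ f_{\theta_0}(x(\xi))+hw\eta\bigr).$$

This map does not depend on $(a,b)$. By (5), the ordinate of $\psi(\xi,a\xi+b)$ lies between $f_\theta(x(\xi))$ and $f_\theta(x(\xi))+w$. So this point belongs to the region of $\theta$.

If instead $1/K<|\eta-a\xi-b|\le2$, then the vertical distance from $\psi(\xi,\eta)$ to the graph of $f_\theta$ is more than $(h/K-1)w>\rho_jw$. It is also at most $(2h+1)w\le\rho_{j+1}w$. Since the chord is $j$-exposed, the point lies outside the region of $\theta$. Thus (2) holds and $\psi$ is a $K$-window, contrary to the choice of $K$.

Alternative (a) therefore holds. The set $\Gamma$ consists of $O(1)$ points and arcs, so it is the image of a map $\gamma:S\to\mathbb R^N$ of bounded complexity, with $S\subseteq\mathbb R$. Choose semi-algebraically a tube $\theta(s)$ with $|\pi(\phi_{\theta(s)})-\gamma(s)|\le1$, and put $F(s,x)=f_{\theta(s)}(x)$. For every tube $\theta$ there is an $s$ with $|\pi(\phi_\theta-\phi_{\theta(s)})|\le NC_0r+1$. Lemma 3.2(a) now gives the result of this section.

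**Theorem 3.4.** *For every tame solid family there is a constant $C_1$ with the following property. For all $J,w,j$ there are a set $S\subseteq\mathbb R$ and a function $F:S\times J\to\mathbb R$ of bounded complexity such that every $(J,w,j)$-tube $\theta$ has a parameter $s\in S$ with*

$$|f_\theta(x)-F(s,x)|\le C_1w\qquad\text{for all }x\in J.$$

*Both $F$ and $s$ can be computed in $O(1)$ time.*

## 4 Anchor Covers

An *anchor cover* of $(X,\mathcal R)$ is a collection of triples $(X_\nu,A_\nu,\mathcal R_\nu)$, with $X_\nu\subseteq X$, $A_\nu\in\mathcal R$, and $\mathcal R_\nu\subseteq\mathcal R$, such that

- the *anchor* $A_\nu$ contains all of $X_\nu$, and
- every pair $(p,R)\in X\times\mathcal R$ with $p\in R$ belongs to some $X_\nu\times\mathcal R_\nu$.

The products may also contain non-incident pairs. The *size* of the cover is $\sum_\nu(|X_\nu|+|\mathcal R_\nu|)$. We construct a cover of size $O^*(m+n)$. No general position assumption is needed.

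**Combs.** A *piece* consists of a region $R\in\mathcal R$, an interval $I$ (possibly a point), and a function of bounded complexity on $I$ whose graph lies in $R$. This function is the *spine* of the piece. The *chord of the piece* at $x\in I$ is the chord of $R(x)$ that contains the spine.

A region meets the graph of a function of bounded complexity over $O(1)$ intervals. We call the resulting pieces the pieces of the region *along* that function. A *comb* is a sequence of pieces such that, at every abscissa, the spines defined there are non-decreasing along the sequence.

Put $\Lambda=2(\rho+2)$.

**Lemma 4.1.** *In $O^*(m+n)$ time we can construct combs with $O^*(n)$ pieces in total, and assign $O^*(1)$ of them to each $p=(x,y)\in X$, so that the following holds. Let $R\in\mathcal R$, and let $C$ be a chord of $R(x)$ that*

*(a) is a single point, or*

*(b) is exposed and has length less than $\Phi$, or*

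*(c) has length at least $\Phi$ and is within distance $\Lambda\Phi$ of $y$.*

*Then $C$ is the chord at $x$ of a piece of $R$ in a comb assigned to $p$.*

*Proof.* For (c), take the pieces of all regions along the horizontal lines at heights $i\Phi$, for integers $|i|\le\Lambda+2$. Ordered by $i$, they form one comb, which we assign to every point.

We also keep one comb for each abscissa $x$ of $X$, assigned to the points with that abscissa. To *register* $R$ at $x$ is to add to this comb a piece over $\{x\}$ for each chord of $R(x)$. The comb is sorted by the heights of its spines. We register $R_t$ at every abscissa of $X$ that lies in $Z_t$. By Lemma 2.1, this handles (a).

For (b), fix $R_t\in\mathcal R$, indices $i$ and $j$, and a power of two $w\in[1/\Phi,\Phi)$. The abscissas at which the $i$th chord has scale $w$ and is $j$-exposed form $O(1)$ intervals. For each such interval $I$, we descend the binary subdivision of $[-\Phi,\Phi]$ into closed intervals $J$.

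- If $J\cap I=\emptyset$, we discard $J$.
- If $J\subseteq I$ and $D_J\cap Z_t=\emptyset$, we record the $(J,w,j)$-tube $(t,i)$.
- Otherwise we bisect $J$, unless $|J|<1/\Phi$. In that case $J$ contains at most one abscissa of $X$, and we register $R_t$ there.

An interval of the third kind contains an endpoint of $I$, or has its midpoint within $2|J|$ of $Z_t$. There are $O(1)$ such intervals at each level. Over all $w$, each region therefore produces $O(\log^2\Phi)$ tubes and registrations.

Now consider the recorded tubes with a common triple $(J,w,j)$, and take $F$ from Theorem 3.4. A cylindrical decomposition, with $x$ as the first coordinate, splits $S\times J$ into $O(1)$ cells $\Delta$ such that $F(\cdot,x)$ is monotone on every fiber of $\Delta$. The direction of monotonicity depends only on $\Delta$.

We form one comb for each $\Delta$ and each integer $|i'|\le C_1+1$. A tube with parameter $s$ contributes the pieces of its region along $F(s,\cdot)+i'w$, restricted to $\{x\mid(s,x)\in\Delta\}$. Sorting by $s$ or by $-s$ orders the spines as required. The chord of a tube $\theta$ at $x$ contains $[f_\theta(x),f_\theta(x)+w]$, so it contains $F(s,x)+i'w$ for one of these $i'$.

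We assign these combs to the points whose abscissa lies in $J$. Each point receives $O(\log^2\Phi)$ combs. □

**Anchors for curves.** The next lemma is a variant of the sampling hierarchies of Clarkson and Shor [14].

**Lemma 4.2.** *Let $G$ be a set of $N$ functions of bounded complexity on an interval, with values in $\mathbb R\cup\{+\infty\}$. In $O(N\,\mathrm{polylog}(2N))$ expected time we can construct cells $(I,g^*,L)$, each consisting of a subinterval $I$, a function $g^*\in G$, and an explicit list $L\subseteq G$, that support the following query in polylogarithmic time. Given $(x,y)$, either report that $g(x)<y$ for all $g\in G$, or return a cell with*

$$x\in I,\qquad g^*(x)\ge y,\qquad L\supseteq\{g\in G\mid g(x)\ge y\}.$$

*Proof.* Put $r=\lceil\log_2N\rceil$ and $G_0=G$. For $1\le i\le r$, obtain $G_i$ by keeping each member of $G_{i-1}$ with probability $1/2$. Put $G_{r+1}=\emptyset$. Let $U_i$ be the upper envelope of $G_i$, equal to $-\infty$ if $G_i$ is empty.

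Breaking ties by index, split the domain into maximal intervals on which $U_i$ is attained by one function. Their number, and the time to compute them, are near-linear in $|G_i|+1$ [21]. For each such interval, list the functions of $G$ that exceed $U_i$ somewhere on it.

There are only $O(N^5)$ possible pairs of an interval and a function, and no listed function belongs to $G_i$. By a union bound, all lists at level $i$ have size $O(2^i\log 2N)$, except with probability polynomially small in $N$. Since $U_{i-1}\ge U_i$, each list at level $i-1$ can be extracted from the lists of the overlapping intervals at level $i$.

The cells at level $i\ge1$ are the intervals of the overlay of levels $i-1$ and $i$. Each has the function attaining $U_{i-1}$ as $g^*$, and the list from level $i$ as $L$. (There are no cells if $G_{i-1}$ is empty.) Since $\mathsf E|G_{i-1}|=N/2^{i-1}$, the expected work per level is near-linear in $N$.

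A query finds the least $i$ with $U_i(x)<y$. If $i=0$, no function reaches $y$. Otherwise the cell at level $i$ containing $x$ has the required properties. □

**The construction.** For each comb, we build a segment tree on the intervals of its pieces. On the subsequence stored at each node we build a balanced binary tree, and we call the subsequences at its nodes *groups*. Each piece lies in $O^*(1)$ groups.

Given $p=(x,y)$, binary searches on the spines partition the pieces defined at $x$ into $O^*(1)$ groups. Each is either *low*, with all spines at most $y$ at $x$, or *high*, with all spines above $y$. In a low group, $y$ lies in the chord of a piece exactly when the upper endpoint of that chord is at least $y$.

For every group, we apply Lemma 4.2 to the upper endpoints of the chords of its pieces. We apply the mirror image of the lemma to the lower endpoints. We describe only the first structure and low groups, since the other case is symmetric.

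Each cell $\nu=(I,g^*,L)$ gives a triple of the cover. Its anchor $A_\nu$ is the region of $g^*$, the set $\mathcal R_\nu$ consists of the regions represented in $L$, and $X_\nu$ is initially empty.

To reach shielded chords, we create further combs. Those of Lemma 4.1 form generation $0$. For each cell $\nu=(I,g^*,L)$ of a comb of generation less than $c$, and each power of two $w\in[1/\Phi,\Phi)$, we create a *child comb* of the next generation. It consists of the pieces of the regions of $\mathcal R_\nu$ along the functions

$$g^*+iw,\qquad i\in\mathbb Z,\quad |i|\le2\Lambda+1,$$

over the part of $I$ where $g^*$ is finite. The pieces are ordered by $i$. Each generation multiplies the expected total size by $O^*(1)$. There are $O(1)$ generations, so all spines have bounded complexity, and all combs and cells are built in $O^*(m+n)$ expected time.

Each point $p=(x,y)$ now *visits* the combs assigned to it by Lemma 4.1. In a visited comb, it queries each of its low groups at $(x,y-\Lambda w)$, for $w=0$ and for every power of two $w\in[1/\Phi,\Phi)$. Suppose that a cell $\nu=(I,g^*,L)$ is returned.

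- If $g^*(x)\ge y$, then $p\in A_\nu$, and we add $p$ to $X_\nu$.
- Otherwise $p$ visits the child comb of $\nu$ for $w$, if there is one.

This takes $O^*(1)$ time per point.

**Correctness.** We must show that every incidence is covered. Let $p=(x,y)\in R$, and let $C^0$ be the chord of $R(x)$ containing $y$. As long as $C^i$ has length in $(0,\Phi)$ and is not exposed, let $w_i$ be its scale and let $C^{i+1}$ be a shield of it. Lengths at least double, so the chain ends at some $C^e$ with $e<c$.

The scales $w_i$ lie in $[1/\Phi,\Phi)$ and also at least double. Lemma 3.1 therefore gives

$$\mathrm{dist}(y,C^{i+1})\le(\rho+2)(w_0+\dots+w_i)\le\Lambda w_i.\tag{6}$$

In particular, $C^e$ satisfies one of the conditions of Lemma 4.1. So $p$ visits a comb of generation $0$ containing a piece of $R$ whose chord at $x$ is $C^e$.

We now descend the chain. Suppose that $p$ visits a comb of generation $e-i$ containing a piece $P$ of $R$ whose chord at $x$ is $C^i$. By symmetry, assume that $P$ belongs to a low group. If $i=0$, the query with $w=0$ returns a cell that covers $(p,R)$.

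If $i>0$, put $w=w_{i-1}$. By (6), the upper endpoint of $C^i$ is at least $y-\Lambda w$. The query for $w$ therefore returns a cell $\nu$ with $R\in\mathcal R_\nu$ and $g^*(x)\ge y-\Lambda w$. If $g^*(x)\ge y$, this cell covers $(p,R)$.

Otherwise both $g^*(x)$ and $C^{i-1}$ are within distance $\Lambda w$ of $y$. The chord $C^{i-1}$ has length at least $w$, so it contains $g^*(x)+i'w$ for some integer $|i'|\le2\Lambda+1$. Thus $p$ visits a comb of generation $e-i+1$ containing a piece of $R$ whose chord at $x$ is $C^{i-1}$. By induction, $(p,R)$ is covered, and we have proved the following.

**Theorem 4.3.** *Let $\mathcal F$ be a tame solid family. For any $m$ points and $n$ regions of $\mathcal F$ with spread at most $\Phi$, an anchor cover of expected size $O^*(m+n)$ can be computed in $O^*(m+n)$ expected time.*

**Corollary 4.4.** *Under the same assumptions:*

*(a) In $O^*(m+n)$ expected time we can find, for each point, a region containing it, or report that there is none.*

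*(b) For fixed $s$, if the incidence graph is $K_{s,s}$-free, then it has $O^*(m+n)$ edges.*

*Proof.* (a) A point lies in some region if and only if it belongs to some $X_\nu$, and then it lies in $A_\nu$.

(b) We prove the bound, by induction on $s'$, whenever no $s$ points lie in $s'$ common regions. For $s'=1$ there are at most $(s-1)n$ incidences. For $s'>1$, take an anchor cover of size $O^*(m+n)$. The incidences between $X_\nu$ and $A_\nu$ number $\sum_\nu|X_\nu|$ in total. In each instance $(X_\nu,\mathcal R_\nu\setminus\{A_\nu\})$, no $s$ points lie in $s'-1$ common regions. Apply the induction hypothesis to these instances and sum. □

## 5 Approximate Hitting Sets for Tame Families

We call the procedure of Corollary 4.4(a) a *union test*. It applies to any subset of the points and any multiset of the regions, since the bound on the spread is inherited. We show that union tests suffice to approximate a hitting set. The argument combines depth estimation by sampling [4], the parallel greedy method [7], and reweighting [3, 9]. As in [2], each stage reduces the maximum depth by a constant factor.

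Put $N=m+n$. *With high probability* means with probability at least $1-N^{-\gamma}$, for any prescribed constant $\gamma$. The number and sizes of the calls below are always polynomial in $N$, so the exceptional events contribute negligibly to all expectations.

**Two subroutines.** The *depth* of a point is the number of current regions containing it. Let $1\le l\le2n$.

To test depths, sample each region with probability $1-e^{-1/l}$ and run a union test. A point of depth $\delta$ is uncovered with probability $e^{-\delta/l}$. With $O(\log N)$ repetitions we can, with high probability, accept all points of depth at least $l/2$ and reject all points of depth less than $l/4$.

Next, let $H$ be a set of points of depth at most $l$. To find all regions hit by $H$, split the regions at random into $2l$ classes, and run a union test on $H$ and each class. If $p\in H\cap R$, then with probability at least $1/2$ no other region in the class of $R$ contains $p$, and so $R$ is reported. Again $O(\log N)$ repetitions suffice. The expected time is $O^*(n+l|H|)$.

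**The greedy procedure.** There is one stage for each power of two $l$, from $2^{\lceil\log_2n\rceil}$ down to $1$. At the start of a stage all depths are at most $l$, and we set $Y=X$. For each power of two $\Delta$, from $2^{\lceil\log_2m\rceil}$ down to $1$, we repeat the following step $O(\log N)$ times.

(i) Remove from $Y$ the points rejected by the depth test.

(ii) Select a set $H$ by taking each point of $Y$ independently with probability $1/(2\Delta)$.

(iii) Find and delete the regions hit by $H$.

**Lemma 5.1.** *The procedure takes $O^*(m+n)$ expected time. With high probability, it deletes exactly the regions that contain a point of $X$. If all regions contain a point, then the expected number of points selected until at least half of the regions have been deleted is $O(\kappa)$.*

*Proof.* We claim that, during the steps for $\Delta$, every current region contains at most $\Delta$ points of $Y$. This is clear for the first value of $\Delta$. A region with more than $\Delta/2$ points of $Y$ is hit in a step with probability at least $1-e^{-1/4}$. Since $Y$ only shrinks, with high probability no such region survives the steps for $\Delta$. This proves the claim.

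After the steps for $\Delta=1$, all points of $Y$ have depth $0$, and all other points have depth less than $l/2$. So the next stage starts correctly, and at the end all depths are $0$.

In a step, the points of $Y$ have depth at least $l/4$, so $l|Y|/4\le n\Delta$. Hence $\mathsf E[l|H|]\le2n$, which gives the time bound.

A region $R$ contains exactly one point of $H$ with probability at least $|R\cap Y|/(4\Delta)$. The expected number of regions deleted in the step is therefore at least

$$\frac{l|Y|}{16\Delta}=\frac l8\,\mathsf E|H|.$$

Suppose that all regions contain a point and that at least $n/2$ of them remain. Some point of an optimal hitting set then has depth at least $n/(2\kappa)$, so $l\ge n/(2\kappa)$. Thus $\mathsf E|H|$ is at most $16\kappa/n$ times the expected number of deletions. Summing over these steps gives at most $16\kappa$. □

**Reweighting.** We first run the greedy procedure to identify the regions that contain no point, and discard them. If no region remains, we return the empty set. Otherwise let $n$ be the number that remain, give each of them weight $\omega(R)=1$, and perform $T=25\lceil\log_22n\rceil$ rounds.

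In a round with total weight $W$, form a multiset with $\lfloor4n\omega(R)/W\rfloor$ copies of each region $R$. It has between $3n$ and $4n$ members, and a hitting set of size at most $\kappa$. Run the greedy procedure until half of the copies are deleted. Do this $O(\log N)$ times, and keep the run that selects the fewest points. By Lemma 5.1 and Markov's inequality, with high probability that run selects $O(\kappa)$ points. Add them to a multiset $Q$, and halve the weight of each region that lost a copy in that run.

These regions have at least $3n/2$ copies, so their weight was at least $3W/8$. The total weight thus drops to at most $13W/16$. If the weight of $R$ is halved $h_R$ times in all, then $2^{-h_R}\le n(13/16)^T$, which gives $h_R\ge T/4$.

So every region contains at least $T/4$ members of $Q$, while $|Q|=O(\kappa T)$. Put $\varepsilon=T/(4|Q|)=\Omega(1/\kappa)$. The family has bounded VC-dimension. By the $\varepsilon$-net theorem [18], a random sample of $O((1/\varepsilon)\log(1/\varepsilon))$ members of $Q$ hits every region with probability at least $1/2$. We draw $O(\log N)$ such samples, test each with the greedy procedure, and return one that passes. This completes the proof of the main algorithmic result.

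**Theorem 5.2.** *Let $\mathcal F$ be a tame solid family. Given $m$ points and $n$ regions of $\mathcal F$ with spread at most $\Phi$, a hitting set of size $O(\kappa\log(\kappa+1))$ can be computed, with high probability, in expected time $O((m+n)\,\mathrm{polylog}((m+n)\Phi))$.*

## 6 Conclusions

For solid semi-algebraic families in the plane and inputs of polynomial spread, one decidable property separates near-linear hitting-set algorithms from Hopcroft-hardness. The same property separates near-linear bounds for $K_{2,2}$-free incidence graphs from $\Omega(n^{4/3})$. Each of our restrictions leads to an open problem.

- Can the dependence on $\Phi$ be removed from Theorem 4.3? Our construction treats every scale separately.
- Is there a classification for families that are not solid? Unit circles are the first example, and there the problem includes the detection of unit distances.
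- Is there a similar dichotomy in three dimensions, or when the hitting points may be placed anywhere in the plane?
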